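# A Real-Data Critic Can Make Model Embedding Fail: Sharp Thresholds under Wasserstein Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-embedding reinforcement learning (MEMB) trains its critic on real transitions and improves its actor through a learned model. Its existing analysis measures model error in Wasserstein distance and assumes a Lipschitz policy. We determine when Wasserstein accuracy controls the policy that the algorithm learns, assuming exact updates and a known reward.

Let the model have Wasserstein error $\epsilon$ and total variation error $\tau$, and let the optimal value function be $L$-Lipschitz. If $\gamma(1+\tau)<1$, every fixed point of MEMB loses at most $2\gamma L\epsilon/(1-\gamma-\gamma\tau)$. For small $\epsilon$ this is the exact worst case. If $\gamma(1+\tau)\ge1$, no bound that vanishes with $\epsilon$ is possible. On one fixed contracting linear system, there are smooth models converging to the truth, Jacobians included, for which MEMB at sufficiently small temperature approaches the worst possible return from every initial critic.

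We also find the exact threshold for an actor that scores its first action by a $k$-step rollout. Finally, when $\gamma(1+\tau)>1$, the temperature needed to guarantee a good one-step fixed point in contracting systems is of order $\epsilon$.

## 1 Introduction

A model-based reinforcement learning algorithm must decide where to use real data and where to use imaginary data. MEMB (Tan et al., 2020) learns the critic from real transitions and uses the model in the policy update. SAC-SVG (Amos et al., 2021) divides the work in the same way. Both build on the stochastic value gradient (Heess et al., 2015), and both report that imaginary data in the critic hurts performance.

Tan et al. support this design with bounds on the difference between the true return and the model return. They prefer Wasserstein distance to total variation, because the latter equals one for disjoint supports, however close these are. Their bounds concern a *given* policy with a small Lipschitz constant. But the algorithm chooses the policy. Can such bounds be improved to a guarantee on the *learned* policy, using assumptions only on the environment and the model?

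We show that the answer is decided by the total variation error $\tau$. Suppose the current policy is worse by $M$ at one state than at a very close neighbour. At almost no Wasserstein cost, the model can predict that some action moves probability $\tau$ from the bad state to the good one. The actor will pay up to $\gamma\tau M$ for this action. In reality it still reaches the bad state. A correct critic therefore records a gap of $\gamma M+\gamma\tau M$ one step earlier, and the argument repeats.

Our main counterexample differs from the familiar failures of model-based learning in three ways.

- Prediction errors do not compound. The dynamics contract, and the actor uses the model for one step.
- There is no function approximation or sampling error. The critic may be exact.
- The use of real data causes the failure. Planning entirely inside the same model loses only $O(\epsilon)$.

**Contributions:** For MEMB with exact updates, we find the worst-case loss of a fixed point for small $\epsilon$, over all temperatures, when $\tau<(1-\gamma)/\gamma$. For larger $\tau$ and small temperature, we show that the algorithm can fail from every initialization (Theorems 1 and 2). Deterministic models suffice whenever $\gamma\ge1/2$. For an actor that scores its first action by a $k$-step rollout, we find the exact threshold in $(\gamma,\tau,k)$ (Theorems 1 and 3). With no restriction on total variation it is $\gamma^{k+1}<(1-\gamma)^2$, so the rollouts that carry a worst-case guarantee are the long ones. Theorem 4 describes how far the entropy term helps in the one-step case.

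**Related work:** To our knowledge, earlier Wasserstein guarantees plan entirely in the model, or take the regularity or accuracy of the policy or critic as an input. Appendix A gives the comparison and credits the ideas we use.

## 2 Preliminaries

We first fix the notation for entropy-regularized control and then state our conditions on the model.

### 2.1 MDP

The state space $\mathcal S$ and action space $\mathcal A$ are compact metric spaces, and $\gamma\in(0,1)$. The true kernel is $p$ and the model is $\hat p$. The reward $r$ is bounded and known, as in the analysis of Tan et al. The true return from an initial state $s_0$ is $\eta(\pi)=\mathbb E\sum_t\gamma^tr(s_t,a_t)$.

We write $PV(s,a)=\int V\,dp(\cdot|s,a)$, and $P_\pi$ for the state kernel under $\pi$. Hats denote the same objects in the model.

### 2.2 Probabilistic Reinforcement Learning

Fix a temperature $\alpha>0$ and a probability measure $\nu$ on $\mathcal A$. In our examples $\nu$ is uniform, which gives the usual entropy bonus up to a constant. For policies with bounded $\mathrm{KL}(\pi(\cdot|s)\|\nu)$, define

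$$T_\pi V(s)=\mathbb E_{a\sim\pi(\cdot|s)}[r(s,a)+\gamma PV(s,a)]-\alpha\,\mathrm{KL}(\pi(\cdot|s)\|\nu),\qquad TV=\max_\pi T_\pi V.$$

These operators are monotone $\gamma$-contractions (Geist et al., 2019). Their fixed points are $V^\pi$ and $V^*=V^{\pi^*}$. The **loss** of a policy is $\ell(\pi)=\|V^*-V^\pi\|_\infty$. By the Gibbs variational principle, the maximizer of $\hat T_\pi V$ is

$$\mathcal G(V)(da|s)\propto\exp\big((r(s,a)+\gamma\hat PV(s,a))/\alpha\big)\,\nu(da).$$

### 2.3 Model Error

Let $\epsilon>0$ and $\tau\in(0,1]$. A model is **$(\epsilon,\tau)$-accurate** if, for all $(s,a)$,

$$W\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big)\le\epsilon,\qquad \mathrm{TV}\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big)\le\tau.$$

Here $W$ is the 1-Wasserstein distance. Taking $\tau=1$ leaves only the Wasserstein condition.

An instance is **$(K,L)$-regular** if $r$ and $V^*$ are $L$-Lipschitz and both kernels are mixtures, with fixed weights, of $K$-Lipschitz maps. The latter is the model class of Asadi et al. (2018) used by Tan et al. All our counterexamples have the form

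$$p=\delta_f,\qquad \hat p=(1-\tau)\delta_f+\tau\delta_{\tilde f},\qquad\|\tilde f-f\|_\infty\le\epsilon/\tau,\tag{1}$$

and are therefore $(\epsilon,\tau)$-accurate.

**Notation:** The plane carries the maximum norm, and $\mathcal S\times\mathcal A$ carries the sum metric. We write $u_+=\max(u,0)$, $0^0=1$, and $u/0=\infty$ for $u>0$.

## 3 MEMB with Exact Updates

To isolate the effect of the model, we allow arbitrary policies and bounded critics, and we compute every update exactly.

### 3.1 Value Function and Policy Learning

The actor maximizes its one-step objective in the model. The critic then performs $m\in\{1,2,\dots,\infty\}$ backups with real transitions:

$$\pi_{t+1}=\mathcal G(V_t),\qquad V_{t+1}=T_{\pi_{t+1}}^mV_t.\tag{2}$$

This is the scheme of Sections 3.2 and 3.3 of Tan et al. The case $m=\infty$ is exact evaluation. A **fixed point** is a policy with $\pi=\mathcal G(V^\pi)$.

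### 3.2 Longer Rollouts

Tan et al. note that the actor's objective can be unrolled for $k$ steps. We treat two ways of doing this.

In the first, the actor scores an action by following the current policy in the model for $k-1$ further steps. A **$k$-step fixed point** satisfies

$$\pi=\mathcal G(\hat T_\pi^{k-1}V^\pi).\tag{3}$$

In the second, the gradient passes through all $k$ actions. Consider a finite instance and a buffer distribution $\mu$ of full support. A **full-gradient fixed point** is a strictly positive policy $\pi$ that is a critical point of $\pi'\mapsto\sum_s\mu(s)\hat T_{\pi'}^kV^\pi(s)$. For $k=1$ both notions reduce to that of Section 3.1.

## 4 Theoretical Analysis

We begin with an upper bound and then show that its hypothesis is necessary. All proofs are in Appendix B. Define

$$q=\gamma(1-\tau),\qquad G_k=\sum_{j=0}^{k-1}q^j,\qquad \Lambda_k=\gamma\tau\Big(G_k+\frac{\gamma^k}{1-\gamma}\Big).$$

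Then $\Lambda_1=\gamma\tau/(1-\gamma)$, and $\Lambda_{k+1}-\Lambda_k=\gamma\tau(q^k-\gamma^k)<0$.

**Theorem 1.** *Let $V^*$ be $L$-Lipschitz and the model $(\epsilon,\tau)$-accurate. If $\Lambda_k<1$, every $k$-step fixed point satisfies*

$$\ell(\pi)\le\frac{2\gamma L\epsilon}{(1-\gamma)(1-\Lambda_k)}.$$

*For $k=1$ the bound is $2\gamma L\epsilon/(1-\gamma-\gamma\tau)$. If $\Lambda_1<1$, every run of (2) with $m=1$ also satisfies*

$$\limsup_t\ell(\pi_t)\le\frac{2\gamma L\epsilon}{(1-\gamma)(1-\gamma-\gamma\tau)}.$$

No regularity of the policy is assumed.

For the converse, fix $L>0$ and $\kappa\in(0,1)$. Consider the system with $\mathcal S=[0,1]\times[-1,1]$, $\mathcal A=[0,1]$ and

$$f(x,y,a)=(\kappa x,0),\qquad r(x,y,a)=Ly-a^2,\qquad s_0=(1,0).\tag{4}$$

Actions do not affect the state, and $V^*$ equals $Ly$ plus a constant. The best return is $0$ and the worst is $-1/(1-\gamma)$.

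**Theorem 2.** *Let $0<\epsilon\le\tau$ and*

$$0<M<\min\Big\{\frac1{1-\gamma},\ \frac{2\gamma L\epsilon}{(1-\gamma-\gamma\tau)_+}\Big\}.$$

*For the system (4), there are a model of the form (1) and a number $\alpha_0>0$ with the following properties.*

1. *The map $\tilde f$ is smooth. The first derivatives of $\tilde f-f$ are bounded by $C\sqrt\epsilon$, where $C$ depends only on $\gamma,\tau,L$.*
2. *For every $\alpha\le\alpha_0$, every $m$ and every bounded $V_0$, the iteration (2) satisfies $\limsup_t\eta(\pi_t)\le-M$.*
3. *For every $\alpha\le\alpha_0$ there is exactly one fixed point, and its return is at most $-M$.*

In (4) we have $\ell(\pi)\ge V^*(s_0)-\eta(\pi)$, and $V^*(s_0)\to0$ as $\alpha\to0$. So for small $\epsilon$, the one-step fixed-point bound of Theorem 1 is exact, including its constant.

When $\gamma(1+\tau)\ge1$, we may take $M$ arbitrarily close to $1/(1-\gamma)$, however small $\epsilon$ is. At $\gamma=0.99$, a total variation error of $1/99$ is enough. The failure occurs even when the algorithm starts from $V_0=V^*$.

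Compare this with discarding the real-data critic and using the model's optimal policy $\hat\pi$. If $\hat V^*$ is $\hat L$-Lipschitz, then $T$ and $T_{\hat\pi}$ both move it by at most $\gamma\hat L\epsilon$. This gives the standard bound $\ell(\hat\pi)\le2\gamma\hat L\epsilon/(1-\gamma)$. For small $\epsilon$ the models of Theorem 2 contract, so $\hat L\le L/(1-\gamma)$ and this loss is $O(\epsilon)$.

The next theorem shows that the condition $\Lambda_k<1$ is sharp for every $k$.

**Theorem 3.** *Let $K\in(0,1)$, $L,\epsilon>0$, $k\ge1$ and $0<M<1/(1-\gamma)$. In each case below there is a finite, $(K,L)$-regular instance of the form (1), with best return $0$ and worst return $-1/(1-\gamma)$, that has the stated property.*

1. *Suppose $\Lambda_k\ge1$. For all sufficiently small $\alpha$, there is exactly one $k$-step fixed point, and its return is at most $-M$. Iterating (3) reaches it from every policy in finitely many steps.*
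2. *Suppose $\gamma(1+\tau)\ge1$. For some $\alpha>0$ and some $\mu$ of full support, full-gradient fixed points exist and all have return at most $-M$.*

For $\tau=1$, Theorems 1 and 3 say that Wasserstein accuracy controls all $k$-step fixed points if and only if

$$\gamma^{k+1}<(1-\gamma)^2.$$

As $\gamma\to1$, the least such $k$ is asymptotic to $\frac2{1-\gamma}\log\frac1{1-\gamma}$. At $\gamma=0.99$ it is $916$. For the full gradient with $\gamma\ge1/2$, no rollout length works for all buffer distributions.

So far the temperature was chosen after the model. Our last result quantifies its role for $k=1$.

**Theorem 4.** *Let $\gamma(1+\tau)>1$, $K\in(0,1)$ and $0<M<1/(1-\gamma)$. There are $\alpha_0,c_0>0$, depending only on $\gamma,\tau,K,M$, such that the following hold for all $L,\epsilon>0$ in the class of $(K,L)$-regular instances with $(\epsilon,\tau)$-accurate models.*

1. *If $\alpha\le\min\{\alpha_0,c_0L\epsilon\}$, some instance has a unique fixed point, and its loss is at least $M$.*
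2. *If $\alpha\le\alpha_0$, some instance has a fixed point with loss at least $M$.*
3. *Put $\bar L=L/(1-\gamma K)$. If $\alpha\ge4\gamma\bar L\epsilon/(1-\gamma)$, every instance has a fixed point with loss at most $4\gamma\bar L\epsilon/(1-\gamma)$.*

Thus, as $\epsilon\to0$, a temperature of order $\epsilon$ is necessary and sufficient to guarantee that a good fixed point exists. Bad fixed points persist at temperatures independent of $\epsilon$.

These are worst-case results. The models are constructed rather than fitted to data, and we make no claim about how often the failure occurs with neural networks. The results do not contradict the bounds of Tan et al. They show that the assumption on the policy cannot be dropped in a guarantee for the algorithm, and that the algorithm does not maintain it.

## References

- B. Amos, S. Stanton, D. Yarats, A. G. Wilson. On the model-based stochastic value gradient for continuous reinforcement learning. L4DC, 2021.
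- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- M. Bhardwaj, S. Choudhury, B. Boots. Blending MPC & value function approximation for efficient reinforcement learning. arXiv:2012.05909, 2020.
- I. Clavera, V. Fu, P. Abbeel. Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068, 2020.
- C. Dann, Y. Mansour, M. Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- N. Heess et al. Learning continuous control policies by stochastic value gradients. NeurIPS, 2015.
- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: Model-based policy optimization. NeurIPS, 2019.
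- A. Rakhsha, A. Wang, M. Ghavamzadeh, A. Farahmand. Operator splitting value iteration. NeurIPS, 2022.
- D. Russo. Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684, 2020.
- H. Sikchi, W. Zhou, D. Held. Learning off-policy with online planning. arXiv:2008.10066, 2020.
- X. Tan, C. Qu, J. Xiong, J. Zhang. Model embedding model-based reinforcement learning. arXiv:2006.09234, 2020.
- N. Timor, R. Shwartz-Ziv, M. Goldblum, Y. LeCun, D. Harel. On training in imagination. arXiv:2605.06732, 2026.
- A. Winnicki, J. Lubars, M. Livesay, R. Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.
- K. Young, R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.
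- R. Zheng, X. Wang, H. Xu, F. Huang. Is model ensemble necessary? Model-based RL via a single model with Lipschitz regularized value function. arXiv:2302.01244, 2023.
- Y. Zhou, Y. Song, S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.

## A Related Work

Asadi et al. (2018) bound value errors for Lipschitz models, and Janner et al. (2019) analyze branched rollouts in total variation. Tan et al. (2020) combine these two approaches. More recent Wasserstein bounds still involve a Lipschitz constant of the policy (Timor et al., 2026) or of the policies' value functions (Dann et al., 2026). Zhou et al. (2024), and the earlier work they survey, avoid assumptions on the policy by planning entirely in the model. Theorem 2 shows that this robustness is lost once the critic is evaluated in the real environment.

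Sikchi et al. (2020) and Bhardwaj et al. (2020) bound the loss of lookahead with a learned model, taking the critic's error as an input. Clavera et al. (2020) bound the gradient error under smoothness assumptions. Zheng et al. (2023) observe that the critic's Lipschitz constant governs its sensitivity to model error, and they regularize it. We study the feedback by which the algorithm itself makes the critic irregular. Rakhsha et al. (2022) combine a true kernel and a model in a different algorithm, with a sufficient condition for convergence of the same shape as $\Lambda_1<1$.

Approximate policy iteration can converge to the worst policy (Young and Sutton, 2020) and can need lookahead to avoid divergence (Winnicki et al., 2021). Those failures come from function approximation. Our chains of gradually increasing costs follow the idea of the tightness examples of Bertsekas and Tsitsiklis (1996) and Russo (2020). There an evaluation error of fixed size accumulates along the chain. Here evaluation is exact, and the error grows with the loss already present.

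## B Proof

We first give three lemmas for the finite counterexamples. Theorems 1 and 2 do not use them.

A **blueprint** has nodes $0,\dots,N$, a finite action set, and two successor maps $F(i,a)$ and $\tilde F(i,a)$. Both maps fix node $0$ and send every other node to a smaller one. Each action has a cost $c(a)\in[0,1]$, and some action has cost $0$. We are also given a subsidy $\rho>0$, a bonus $\xi>0$ and indicators $\chi(i,a)\in\{0,1\}$. Put $\hat c=(c-\rho)_+$.

In a blueprint, $T_\pi$ uses the reward $-c$ and the transition $F$. The operators $\hat T_\pi$ and $\mathcal G$ use the reward $-\hat c+\xi\chi$ and the transition $(1-\tau)\delta_F+\tau\delta_{\tilde F}$.

The first lemma turns a blueprint into a regular instance with a known reward.

**Lemma 1.** *Let $K\in(0,1)$, $\lambda=1+1/K$, $\rho\le\gamma L\epsilon/2$ and $\xi=\frac12\gamma\tau L\epsilon\lambda^{-N}$. There is a finite $(K,L)$-regular instance of the form (1), with states $(x_i,y)\in[0,\epsilon/\tau]^2$, such that for all $\alpha$ and $k$:*

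- *It has a unique $k$-step fixed point, which iteration of (3) reaches in finitely many steps.*
- *This policy depends only on $i$ and is the unique $k$-step fixed point of the blueprint.*
- *Its value is $Ly$ plus its value in the blueprint.*

*Proof.* Set

$$x_i=\epsilon\lambda^{i-N},\qquad y(i,a)=\frac{\min(c(a),\rho)+\xi\chi(i,a)}{\gamma\tau L}\in[0,\epsilon/\tau].$$

Let $y$ range over $0$ and the numbers $y(i,a)$. At the state $(x_i,y)$ define

$$f=(x_{F(i,a)},0),\qquad\tilde f=(x_{\tilde F(i,a)},y(i,a)),\qquad r=Ly-c(a).$$

Then (1) holds, and $V^*$ is $Ly$ plus a constant.

Neither map depends on $y$. States with indices $i>j$ are at distance at least $x_i-x_{i-1}=x_{i-1}/K$. Under a common action, their images differ by at most $x_{i-1}$ in the first coordinate, and by at most $\xi/(\gamma\tau L)\le x_0$ in the second. So both maps are $K$-Lipschitz in the state. Placing the actions far enough apart gives the joint Lipschitz bounds.

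Since $-c(a)+\gamma\tau Ly(i,a)=-\hat c(a)+\xi\chi(i,a)$, the operators act on functions $Ly+v(i)$ as the blueprint's operators act on $v$. Moreover, $\mathcal G(V)$ is independent of $y$ for every $V$.

In the blueprint, the right side of (3) at node $0$ does not depend on $\pi$, since all actions there have the same successor. At a node $i\ge1$ it depends only on $\pi$ at smaller nodes. Induction on $i$ gives existence, uniqueness and finite convergence. ∎

For a deterministic policy $\sigma$ in a blueprint, let $C_0$ be its true discounted cost without entropy, and put

$$C_{j+1}(i)=\hat c(\sigma(i))+\gamma\hat P_\sigma C_j(i).$$

Call $\sigma$ **consistent** if $\sigma(i)$ minimizes $\hat c(a)+\gamma\hat PC_{k-1}(i,a)$ at every node.

**Lemma 2.** *If $\sigma$ is consistent and $\chi(i,a)=\mathbf 1\{a=\sigma(i)\}$, the $k$-step fixed point tends to $\sigma$ as $\alpha\to0$.*

*Proof.* Suppose this holds at all nodes below $i$. The entropy terms are at most $\alpha\log|\mathcal A|$ per step, and following $\sigma$ earns the same bonus at every node. So, up to a term independent of $a$, the actor's objective at $i$ tends to

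$$-\hat c(a)-\gamma\hat PC_{k-1}(i,a)+\xi\chi(i,a).$$

This includes the base case $i=0$. The action $\sigma(i)$ maximizes this expression with margin at least $\xi$, so its probability tends to one. ∎

The next lemma is where the threshold enters.

**Lemma 3.** *Let $\Lambda_k\ge1$, $\rho\in(0,1]$ and $M<1/(1-\gamma)$. Some blueprint with subsidy $\rho$ has an action of cost $1$ and a consistent policy with $C_0>M$ at some node.*

*Proof.* Start with node $0$, where $\sigma$ plays an action of cost $0$. Each new node $i$ gets a new action $\sigma(i)$, whose cost and successors at $i$ we specify. All other actions at $i$, including those created later, lead under both maps to one earlier node.

Let $B$ be the largest value of $\gamma C_{k-1}$ among the existing nodes. Initially $B=0$. We may add any node with $C_k(i)\le B$: we send its other actions to a node attaining $B$, and consistency follows from $\hat c\ge0$. Values and consistency at old nodes are unaffected. We now show how to increase $B$.

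For $c\in[0,1]$ define

$$H=\frac c{1-\gamma},\qquad \hat c=(c-\rho)_+,\qquad d_j=\hat cG_j+q^jH,\qquad\phi(c)=\max\{d_k,\gamma^{k-1}qH\}.$$

Then $d_{j+1}=\hat c+qd_j$ and $d_1\le d_0$, so $d_j$ is nonincreasing. The function $\phi$ is continuous and $\phi(0)=0$. Using $\Lambda_1\ge\Lambda_k\ge1$, we have

$$d_k\le cG_k+q^kH=H(1-\gamma\tau G_k)\le\frac{\gamma^{k+1}\tau H}{1-\gamma},\qquad \gamma^{k-1}qH\le\gamma^k\Lambda_1H=\frac{\gamma^{k+1}\tau H}{1-\gamma}.$$

Hence

$$(1-\gamma)\phi(c)\le\gamma^{k+1}\tau H.\tag{5}$$

If $B<\phi(1)$, choose $c$ with $\phi(c)=B$ and add the following two pieces.

*A chain.* Add nodes $b_1,\dots,b_n$ whose actions cost $c$. At $b_l$ the successors are $F=b_{l-1}$ and $\tilde F=0$, where $b_0=0$. Then

$$C_0(b_l)=H(1-\gamma^l),\qquad C_{j+1}(b_l)=\hat c+qC_j(b_{l-1}).$$

So $C_j(b_l)\le d_j$, and $C_j(b_n)\to d_j$ as $n\to\infty$. The chain may be added because $d_k\le B$.

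*A corridor.* Add nodes $w_1,\dots,w_k$ whose actions cost $\rho+e\le1$, with $e\in[0,\hat c]$ to be chosen. At $w_1$ the successors are $F=b_n$ and $\tilde F=0$. At $w_j$ with $j\ge2$, both successors are $w_{j-1}$. Then

$$C_k(w_j)\le\Phi_j:=e\sum_{i<j}\gamma^i+\gamma^{j-1}qd_{k-j},$$

with equality in the limit $n\to\infty$.

At $e=0$ we have $\Phi_k\le\phi(c)$. At $e=\hat c$ we have $\Phi_k\ge\phi(c)$, since $q\le\gamma$. Choose $e$ so that $\Phi_k=\phi(c)=B$. For $1\le j<k$,

$$\Phi_{j+1}-\Phi_j=\gamma^{j-1}\big[\gamma e-q\hat c+q(\gamma-q)d_{k-j-1}\big].$$

The bracket is nondecreasing in $j$, so $\Phi_j\le\max(\Phi_1,\Phi_k)$. Also $\Phi_1=e+qd_{k-1}\le d_k\le B$. Thus the corridor may be added.

At its last node,

$$C_{k-1}(w_k)-C_k(w_k)=\gamma^{k-1}\big(C_0(w_1)-C_1(w_1)\big)=\gamma^{k-1}\big(\rho+\gamma\tau C_0(b_n)\big).$$

By (5),

$$\lim_{n\to\infty}\gamma C_{k-1}(w_k)=\gamma B+\gamma^k\rho+\gamma^{k+1}\tau H\ge B+\gamma^k\rho.$$

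For large $n$, one round therefore increases $B$ by at least $\gamma^k\rho/2$. After finitely many rounds, $B\ge\phi(1)$. We may then add a chain with $c=1$, long enough that $C_0(b_n)>M$. ∎

### Proof of Theorem 1

Put $\beta=\gamma L\epsilon$. For every policy, $|\hat T_\pi V^*-T_\pi V^*|\le\beta$. Let $\tilde T_\pi V=\hat T_\pi V-\beta$. This shift does not change the actor's choice. Define

$$g=V^*-T_\pi V^*,\qquad\tilde g=V^*-\tilde T_\pi V^*,\qquad D_j=V^*-\tilde T_\pi^jV^\pi.$$

Then $0\le g\le\tilde g$, and

$$D_0=g+\gamma P_\pi D_0,\qquad D_{j+1}=\tilde g+\gamma\hat P_\pi D_j.$$

All $D_j$ are nonnegative, and $\ell:=\ell(\pi)=\sup D_0$.

At each state, $P_\pi$ and $\hat P_\pi$ dominate a common measure of mass $1-\tau$. Splitting off this measure gives

$$D_0-D_{j+1}\le q\sup(D_0-D_j)+\gamma\tau\ell.$$

By induction, $D_0-D_j\le\gamma\tau G_j\ell$. In particular,

$$D_{k-1}-D_k=\gamma^{k-1}\hat P_\pi^{k-1}(D_0-D_1)\le\gamma^k\tau\ell.$$

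Now let $\pi$ satisfy (3). Comparing it with $\pi^*$ in the actor's maximization yields

$$D_k\le V^*-\tilde T_{\pi^*}(V^*-D_{k-1})\le2\beta+\gamma\sup D_{k-1}\le2\beta+\gamma\sup D_k+\gamma^{k+1}\tau\ell.$$

Therefore

$$\ell\le\sup D_k+\gamma\tau G_k\ell\le\frac{2\beta}{1-\gamma}+\Lambda_k\ell,$$

which proves the first claim.

For the iteration, let $E_t=V^*-V_t$, $\pi=\pi_{t+1}$ and $\operatorname{osc}=\sup-\inf$. The same comparison gives

$$g+\gamma\hat P_\pi E_t\le2\beta+\gamma\sup E_t.$$

Since $E_{t+1}=g+\gamma P_\pi E_t$, we obtain

$$\gamma\inf E_t\le E_{t+1}\le2\beta+\gamma\sup E_t+\gamma\tau\operatorname{osc}E_t.$$

Thus $\limsup_t\operatorname{osc}E_t\le2\beta/(1-\gamma-\gamma\tau)$. The second claim follows from $(1-\gamma)\ell(\pi)\le\sup g\le2\beta+\gamma\operatorname{osc}E_t$. ∎

### Proof of Theorem 2

*Step 1: the target costs.* Choose $0<\rho\le\bar c<1$ with $\rho<2\gamma L\epsilon$ and

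$$M<\min\Big\{\frac{\bar c}{1-\gamma},\ \frac{\rho}{(1-\gamma-\gamma\tau)_+}\Big\}.$$

Define

$$M_0=0,\qquad c_n=\min\{\bar c,\ \rho+\gamma\tau M_{n-1}\},\qquad M_n=c_n+\gamma M_{n-1}.$$

The sequence $M_n$ is increasing and bounded. Its limit solves $u=\min\{\bar c+\gamma u,\ \rho+\gamma(1+\tau)u\}$, and so exceeds $M$. Fix $N$ with $M_N>M$. Choose $\zeta>0$ with $\bar c+2\zeta\le1$ and $\rho+3\zeta<2\gamma L\epsilon$.

*Step 2: the model.* Put $b_n=\kappa^{N-n}$ for all integers $n\le N$. Make the following choices in order.

- Let $\Omega$ be smooth, with $0\le\Omega'\le1$ and $\Omega(u)=u$ for $u\le\rho+2\zeta$, and constant for $u\ge\rho+3\zeta$.
- Let $\theta:[0,1]^2\to[0,1]$ be smooth and vanish when $x\le b_0$ or $a^2\le\rho$. For $1\le n\le N$, require $\theta(b_n,a)=0$ when $a^2\le c_n$, and $\theta(b_n,a)=1$ when $a^2\ge c_n+\zeta$. Disjoint bumps around the $b_n$ give such a function.
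- Take a small $\delta\in(0,1-\kappa)$, and put $z_n=(1-\delta)b_n$.
- Let $\chi:[0,1]\to[-1,1]$ be smooth, equal to $1$ at $b_1,\dots,b_N$ and to $-1$ at every $z_n$.
- Take a small $\xi\in(0,\rho]$ with $\rho+3\zeta+\xi\le2\gamma L\epsilon$.

Define

$$\tilde f(x,y,a)=\Big(\kappa x\big(1-\delta\theta(x,a)\big),\ \ \frac{\Omega(a^2)+\xi\chi(x)a^2}{\gamma\tau L}-\frac\epsilon\tau\Big).$$

Since $\rho a^2\le\Omega(a^2)\le\rho+3\zeta$, the numerator lies in $[0,2\gamma L\epsilon]$. So $\tilde f$ maps into $\mathcal S$, and (1) holds if $\delta\le\epsilon$.

We have $|\partial_a\Omega(a^2)|\le2\sqrt{2\gamma L\epsilon}$. Every other term in the derivatives of $\tilde f-f$ carries a factor $\delta$ or $\xi$. By the order of our choices, these terms can be made smaller than $\sqrt\epsilon$. This proves part 1.

*Step 3: the iteration.* Neither kernel depends on $y$. Hence, for $t\ge1$, both $\pi_t$ and $D_t:=Ly-V_t$ depend only on $x$. Put

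$$g_t(x)=\mathbb E_{\pi_t(\cdot|x)}a^2+\alpha\,\mathrm{KL}(\pi_t(\cdot|x)\|\nu)\ge0.$$

Unrolling the critic updates gives, for $t\ge2$,

$$D_t(x)=\sum_{0\le i<m(t-1)}\gamma^ig_{t-\lfloor i/m\rfloor}(\kappa^ix)+\gamma^{m(t-1)}D_1(\kappa^{m(t-1)}x).\tag{6}$$

For $m=\infty$, the floor and the last term are zero. For $t\ge1$, the policy $\pi_{t+1}(\cdot|x)$ has density proportional to $e^{-U_t(x,\cdot)/\alpha}$, where

$$U_t(x,a)=\big[a^2-\Omega(a^2)\big]-\xi\chi(x)a^2+\gamma\tau D_t\big(\kappa x(1-\delta\theta(x,a))\big).\tag{7}$$

The bracket lies between $0$ and $(a^2-\rho-2\zeta)_+$.

Write $o(1)$ for a quantity $u_t$ with $\lim_{\alpha\to0}\sup_{m,V_0}\limsup_t|u_t|=0$. By (6), $\inf D_t\ge-o(1)$.

*Step 4: the states $z_n$ are good.* Let $\alpha\le\rho$. The policy $\pi_{t+1}(\cdot|z_n)$ minimizes $\mathbb E\,U_t+\alpha\,\mathrm{KL}$. Compare it with the uniform law on $[0,\sqrt\alpha]$, where $\theta$ and the bracket in (7) both vanish. Since $\chi(z_n)=-1$ and $\xi\le1$,

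$$\xi g_{t+1}(z_n)\le\alpha+\frac\alpha2\log\frac1\alpha+\gamma\tau\big(D_t(z_{n-1})-\inf D_t\big).$$

For $n\le0$ the last term can be omitted, because $\theta(z_n,\cdot)=0$. So (6) gives $D_t(z_0)=o(1)$. Using the display and (6) alternately, we get $g_t(z_n)=o(1)$ and $D_t(z_n)=o(1)$ for $n=1,\dots,N$.

*Step 5: the states $b_n$ are bad.* We prove by induction on $n=1,\dots,N$ that

$$\mathbb E_{\pi_t(\cdot|b_n)}a^2\ge c_n-o(1),\qquad D_t(b_n)\ge M_n-o(1).$$

The second inequality holds for $n=0$ by Step 3. Assume the claim below $n$. If $a^2\le c_n$, the first coordinate of $\tilde f$ at $b_n$ is $b_{n-1}$, so

$$U_t(b_n,a)\ge\gamma\tau M_{n-1}-\xi c_n-o(1).$$

On $I_n=\{a\in\mathcal A:c_n+\zeta\le a^2\le c_n+2\zeta\}$ this coordinate is $z_{n-1}$, so by Step 4,

$$U_t(b_n,a)\le c_n-\rho-\xi(c_n+\zeta)+o(1)\le\gamma\tau M_{n-1}-\xi c_n-\xi\zeta+o(1).$$

Consequently,

$$\pi_{t+1}(a^2\le c_n\mid b_n)\le\nu(I_n)^{-1}e^{-(\xi\zeta-o(1))/\alpha}=o(1).$$

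This proves the first inequality. The second follows from (6) and $M_n=\sum_{i<n}\gamma^ic_{n-i}$.

The true trajectory from $s_0$ visits $b_N,b_{N-1},\dots$ with $y=0$. Hence $\eta(\pi_t)\le-M_N+o(1)$, which proves part 2.

*Step 6: uniqueness.* By (7), a fixed point is determined on $[0,b_0]$, where $\theta=0$. Its restriction to $[0,b_{n-1}]$ determines its value there, and hence its restriction to $[0,b_n]$. This constructs exactly one fixed point. Part 2, applied with its value as $V_0$, bounds its return. ∎

### Proof of Theorem 3

*Part 1.* Apply Lemma 3 with $\rho=\min\{1,\gamma L\epsilon/2\}$. Choose $\chi$ as in Lemma 2, and realize the blueprint by Lemma 1. Take $s_0=(x_i,0)$ for a node with $C_0(i)>M$. The return of the fixed point tends to $-C_0(i)$ as $\alpha\to0$. Along true trajectories $y=0$, so the best and worst returns are as stated.

*Part 2.* Take the instance of part 1 for one step. Fix $\alpha$ so that its unique fixed point $\bar\pi$ has return strictly below $-M$. We may assume $k\ge2$.

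For each state $s$, add a path of $k-1$ new states leading to $s$. Every action follows this path under both maps and has reward $-c(a)$. List the new states so that each comes after its successor, and place the $l$-th at $(\lambda^l\epsilon/\tau,0)$. The spacing argument of Lemma 1 shows that the maps remain $K$-Lipschitz. The function $V^*$ remains $L$-Lipschitz, since its oscillation is at most $L\epsilon/\tau$ and each new state is at distance at least $\epsilon/\tau$ from all others.

By the chain rule, $\pi$ is a full-gradient fixed point exactly when, at each $s$,

$$\pi(\cdot|s)=\mathcal G\Big(\sum_{j=0}^{k-1}w_j(s)\,\hat T_\pi^{k-1-j}V^\pi\Big)(\cdot|s),\qquad w_j(s)\propto\gamma^j(\mu\hat P_\pi^j)(s).$$

Here the weights sum to one and are constants inside $\mathcal G$. The right side is continuous in $\pi$, so a solution exists by Brouwer's theorem.

Let $\mu$ put mass $1-\delta$ uniformly on the first states of the new paths, and mass $\delta$ uniformly on all states. At every original state, $w_{k-1}(s)\to1$ as $\delta\to0$, uniformly in $\pi$. The original states are closed under both kernels. So every limit point of solutions restricts to a one-step fixed point there, which must be $\bar\pi$. By compactness, for small $\delta$ all solutions have return below $-M$. ∎

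### Proof of Theorem 4

*Part 1.* Choose $\zeta\in(0,1)$ with $\omega:=\gamma+(1-\zeta)\gamma\tau-1>0$. Put

$$\lambda=1+\frac1K,\qquad E=2+\frac2\zeta,\qquad R=24\max\Big\{\frac\lambda{\gamma\tau},\frac E\omega\Big\},\qquad c_0=\frac\gamma{2R}.$$

Let $\rho=R\alpha\le\gamma L\epsilon/2$ and $J=\lfloor1/\alpha-R\rfloor$. For small $\alpha_0$ we have $J\ge1$.

We use a blueprint with $N=N_1+N_2$, where $N_2=\lceil J/(1-\gamma)\rceil$ and $N_1$ is chosen below. Its actions are $\circ$, of cost $0$, and $j=0,\dots,J$, of cost $\rho+j\alpha$. At a node $n\ge1$ all successors are $n-1$, except that $\tilde F(n,j_n)=0$ for one action $j_n$. The bonus $\xi$ of Lemma 1 is given only to action $0$ at node $1$, and $j_1=0$.

Let $\pi^n$ and $v(n)$ be the fixed point and its value at node $n$. Put $u_n=(v(0)-v(n))/\alpha$. At node $0$,

$$\pi^0(\circ)=1/Z,\qquad\pi^0(j)=e^{-j}/Z,\qquad 2\le Z\le3.$$

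The law $\pi^n$ is obtained from $\pi^0$ by multiplying the weight of $j_n$ by $e^{t_n}$ and normalizing. Here $t_1=\xi/\alpha$, and $t_n=\gamma\tau u_{n-1}$ for $n\ge2$. The true Bellman equation reads

$$u_n=\gamma u_{n-1}+\mathrm{KL}(\pi^n\|\pi^0)+R\big(\pi^0(\circ)-\pi^n(\circ)\big).\tag{8}$$

By induction, all three terms are nonnegative.

For $n\le N_1$ take $j_n=0$. Then

$$\pi^0(\circ)-\pi^n(\circ)\ge\frac1Z-\frac1{Z+t_n}\ge\frac{\min(t_n,1)}{12}.$$

With $A=\gamma\tau R/12\ge2\lambda$, equation (8) gives $t_{n+1}\ge A\min(t_n,1)$. Hence $t_{N_1+1}\ge\min(A^{N_1}t_1,A)$. Since $t_1$ is a fixed multiple of $\lambda^{-N_1}$, a large $N_1$ gives $u_{N_1}\ge R/12\ge2E/\omega$.

For $n>N_1$ take $j_n=\min\{J,\lfloor(1-\zeta)t_n\rfloor\}$, which is determined by the earlier nodes. Then $\pi^n(j_n)\ge1-3e^{-\zeta t_n}$. Merging all other actions and using the data processing inequality gives

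$$\mathrm{KL}(\pi^n\|\pi^0)\ge j_n\pi^n(j_n)-\log2\ge\min\{J,(1-\zeta)t_n\}-E,$$

where we used $3te^{-\zeta t}\le2/\zeta$. By (8),

$$u_n\ge\min\{\gamma u_{n-1}+J,\ (1+\omega)u_{n-1}\}-E.$$

Thus $u_n\ge u_{n-1}+E$ whenever $2E/\omega\le u_{n-1}\le(J-2E)/(1-\gamma)$. By the choice of $N_2$, some $u_n$ exceeds $(J-2E)/(1-\gamma)$.

The optimal value is the same at all nodes and is at least $v(0)$. Therefore

$$\ell\ge\alpha u_n\ge\frac{1-\alpha(R+1+2E)}{1-\gamma}\ge M$$

for small $\alpha_0$. Lemma 1 gives the required instance.

*Part 2.* Take $\mathcal S=[0,\epsilon]$ and two actions $0,1$ placed far apart. Let $r=-a$, $f=Kx$ and $\tilde f=(1-a)Kx$. The optimal policy $\pi^*$ plays action $1$ with log-odds $-1/\alpha$.

Let $\pi_\Delta$ play action $1$ with log-odds $(\gamma\tau\Delta-1)/\alpha$. Consider the policy that uses $\pi^*$ at $x=0$ and $\pi_\Delta$ at every $x>0$. It loses nothing at $0$, and at every $x>0$ it loses

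$$h_\alpha(\Delta)=\frac{\alpha\,\mathrm{KL}(\pi_\Delta\|\pi^*)}{1-\gamma}.$$

It is a fixed point if $h_\alpha(\Delta)=\Delta$.

Since $\gamma\tau>1-\gamma$, we can choose $\Delta_1$ with $\max\{M,1/(\gamma\tau)\}<\Delta_1<1/(1-\gamma)$. As $\alpha\to0$, we have $h_\alpha(\Delta_1)\to1/(1-\gamma)>\Delta_1$. The function $h_\alpha$ is continuous and bounded. So for all small $\alpha$ it has a fixed point above $\Delta_1$. The bound on $\alpha$ does not involve $\epsilon$ or $L$.

*Part 3.* For bounded functions $Q,\hat Q$ on $\mathcal A$, let $\pi\propto e^{\hat Q/\alpha}\nu$ and

$$\Psi(Q,\hat Q)=\mathbb E_\pi Q-\alpha\,\mathrm{KL}(\pi\|\nu)=\alpha\log\int e^{\hat Q/\alpha}d\nu+\mathbb E_\pi(Q-\hat Q).$$

Its derivative in the direction $(h,\hat h)$ is $\mathbb E_\pi h+\mathrm{Cov}_\pi(Q-\hat Q,\hat h)/\alpha$. On the convex set $\|Q-\hat Q\|_\infty\le\alpha(1-\gamma)/2$, it is therefore $\frac{3-\gamma}2$-Lipschitz for the norm $\max(\|h\|_\infty,\|\hat h\|_\infty)$.

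Let $V$ be $2\bar L$-Lipschitz, and put $Q=r+\gamma PV$ and $\hat Q=r+\gamma\hat PV$. These functions differ by at most $2\gamma\bar L\epsilon\le\alpha(1-\gamma)/2$. Their Lipschitz constant in the state is at most $L+2\gamma K\bar L\le(1+\gamma)\bar L$. Hence $T_{\mathcal G(V)}V=\Psi(Q,\hat Q)$ has Lipschitz constant at most $\frac12(3-\gamma)(1+\gamma)\bar L\le2\bar L$.

So the map $V\mapsto T_{\mathcal G(V)}V$ preserves the closed set of $2\bar L$-Lipschitz functions. On this set it contracts the supremum norm by the factor $\gamma(3-\gamma)/2<1$. Its fixed point satisfies $V=V^\pi$ with $\pi=\mathcal G(V)$, and

$$V=T_\pi V\ge\hat TV-2\gamma\bar L\epsilon\ge TV-4\gamma\bar L\epsilon.$$

Iterating $T$ gives $\ell(\pi)\le4\gamma\bar L\epsilon/(1-\gamma)$. ∎
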